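# A Reachability-type Constraint Qualification for the Nondegenerate Maximum Principle in Nonconvex State-Constrained Problems with Fixed Initial State

Claude

*Autonomous unpublished manuscript*

## Abstract

When the fixed initial state of an optimal control problem lies on the boundary of the state constraint, the maximum principle can be satisfied by multipliers that carry no information. We show that nondegenerate multipliers exist if, at arbitrarily small times, admissible trajectories near the minimizer reach points whose displacement from the minimizer is inward by a fixed angle. The data are measurable in time and Lipschitz in the state, and the target is any closed set.

It follows that the theorem of Lopes, Fontes and de Pinho on the integral-type constraint qualification holds without convex velocity sets, bounded velocities or a linear inward rate. The result also covers chains of integrators with a state constraint of any order.

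For one smooth constraint with nonvanishing gradient, and a Lipschitz bound that is uniform in the control near the initial time, we determine exactly when nondegeneracy holds in all problems obtained by adding controls and running costs from a specified class. A similar characterization holds at corners under further hypotheses.

*Keywords:* optimal control; maximum principle; state constraints; degeneracy; reachable sets.
*MSC:* 49K15

## 1. INTRODUCTION

The maximum principle [1] is the main tool for narrowing down the search for an optimal control. Dubovitskii and Milyutin [2] adapted it to state constraints by admitting measures as multipliers, and Vinter and Pappas [3] treated nonsmooth data. If the initial state is on the boundary of the constraint set, however, a point mass at the initial time satisfies these conditions along every admissible process. A constraint qualification is needed to ensure that other multipliers exist; see the survey [4].

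The usual qualifications fall into two families. The first asks for an inward pointing velocity [5, 6, 7, 8, 9]. The second compares a velocity with the optimal one, and suits data that are merely measurable in time [10, 11]. Fontes and Frankowska [12] reduced the set of instants at which the comparison is made, and Fusco and Motta [13] adapted it to relaxed and impulsive processes. Lopes, Fontes and de Pinho [14] replaced the pointwise comparison by an integral one, assuming convex velocity sets. In all of these conditions the velocities act on the constraint at first order, with a uniform margin.

This paper replaces the margin by a condition on the points that admissible trajectories reach in small time. We work with a fixed initial state and the standard hypotheses of the nonsmooth maximum principle. The main theorem associates with each limiting direction $d$ of reachable displacements a multiplier whose costate satisfies $p(0)\cdot d\le0$. If $d$ points strictly inward, this multiplier is nondegenerate. The theorem of [14] follows, without its convexity and boundedness hypotheses and with a weaker integral condition.

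We also prove a converse. For one smooth constraint, under the hypotheses of Theorem 4.5(a), a pointwise angle condition is necessary and sufficient for nondegeneracy in a class of extensions of the problem, unless the trajectory leaves the boundary at once. This is a statement about a family of problems. We do not claim that our conditions are necessary for an individual problem.

Section 2 recalls the maximum principle and earlier qualifications. Section 3 presents the new conditions for smooth data. Section 4 states the general theorem and the converse, which are proved in Sections 5 and 6. Three lemmas are proved in the appendix.

## 2. NECESSARY CONDITIONS AND DEGENERATE MULTIPLIERS

We study the problem

$$
(P)\quad\begin{cases}
\text{Minimize } & g(x(1))\\
\text{subject to } & \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in\Omega(t)\quad\text{a.e. }t\in[0,1],\\
& x(0)=x_0,\quad x(1)\in C,\\
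& h(t,x(t))\le0\quad\text{for all }t\in[0,1].
\end{cases}
$$

Trajectories are absolutely continuous with values in $\mathbb R^n$, and controls are measurable with values in $\mathbb R^m$. An admissible process $(\bar x,\bar u)$ is a *local minimizer* if it is optimal among admissible processes whose trajectories are uniformly close to $\bar x$. Let $\mathbb B$ be the closed unit ball. The hypotheses refer to some $\delta'>0$.

**H1** For each $x$, the map $f(\cdot,x,\cdot)$ is $\mathcal L\times\mathcal B^m$ measurable.

**H2** There is an $\mathcal L\times\mathcal B^m$ measurable $k\ge 0$, with $k(\cdot,\bar u(\cdot))$ integrable, such that $f(t,\cdot,u)$ is $k(t,u)$-Lipschitz on $\bar x(t)+\delta'\mathbb B$ for all $u\in\Omega(t)$ and a.e. $t$.

**H3** $g$ is Lipschitz on $\bar x(1)+\delta'\mathbb B$.

**H4** $\Omega$ has an $\mathcal L\times\mathcal B^m$ measurable graph.

**H5** $C$ is closed.

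**H6** $h$ is upper semicontinuous, and $h(t,\cdot)$ is $K_h$-Lipschitz for all $t$.

Until Section 4, suppose also that the data are *smooth*: $f(t,\cdot,u)$ and $g$ are $C^1$, $h$ and $h_x$ are continuous, and $C$ is convex. A *multiplier* consists of a number $\lambda\ge0$, an absolutely continuous function $p$ and a finite Borel measure $\mu\ge0$ such that

$$\lambda+\|p\|_{L^\infty}+\mu([0,1])>0,\tag{1}$$

$$-\dot p(t)=q(t)\cdot f_x(t,\bar x(t),\bar u(t))\quad\text{a.e.},\tag{2}$$

$$-q(1)\in\lambda g_x(\bar x(1))+N_C(\bar x(1)),\tag{3}$$

$$\operatorname{supp}\mu\subset\{t: h(t,\bar x(t))=0\},\tag{4}$$

$$q(t)\cdot\Delta(t,u)\le0\quad\text{for all }u\in\Omega(t),\text{ a.e. }t.\tag{5}$$

Here

$$\Delta(t,u):=f(t,\bar x(t),u)-f(t,\bar x(t),\bar u(t)),\qquad q(t):=p(t)+\int_{[0,t)}\gamma\,d\mu,$$

where $\gamma(t)=h_x(t,\bar x(t))$, and the integral is taken over $[0,1]$ when $t=1$.

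From now on $h(0,x_0)=0$, and for smooth data we write $\zeta=h_x(0,x_0)$. The choice $\lambda=0$, $\mu=\delta_{\{0\}}$, $p\equiv-\zeta$ satisfies (1)–(5) for any admissible process. A multiplier is *nondegenerate* if

$$\lambda+\|q\|_{L^\infty}+\mu((0,1])>0.\tag{6}$$

The following standard example, of Dubovitskii's type (see [5]), shows that nondegenerate multipliers need not exist.

**Example 2.1.** Minimize $-x_2(1)$ subject to $\dot x_1=tu$, $\dot x_2=u$, $|u|\le1$, $x(0)=0$ and $x_1\le0$. Since $x_2(1)=x_1(1)+\int_0^1t^{-2}x_1\,dt\le0$, the zero process is optimal. Condition (5) gives $tq_1(t)+\lambda=0$ a.e. As $q$ is bounded, $\lambda=0$ and $q=0$ a.e., and then $\mu((0,1])=0$.

We recall three qualifications. In the forms considered here, each requires $\delta>0$ and a control $\hat u$ such that $k$, $f(t,x_0,\hat u(t))$ and $f(t,x_0,\bar u(t))$ are bounded on an initial interval, and the following holds on that interval.

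**CQ1** (see [11]): $\zeta\cdot[f(t,x_0,\hat u(t))-f(t,x_0,\bar u(t))]\le-\delta$ a.e.

**CQ2** (for $h\in C^1$): $h_t(0,x_0)+\zeta\cdot f(t,x_0,\hat u(t))\le-\delta$ a.e.

**CQ$_I$** (see [14]): $\displaystyle\int_0^t\zeta\cdot[f(s,x_0,\hat u(s))-f(s,x_0,\bar u(s))]\,ds\le-\delta t$ for all $t$.

The theorem of [14] also requires $f(t,x,\Omega(t))$ to be convex near $(0,x_0)$. This hypothesis, H7 of that paper, is missing from the displayed statement of its Theorem 4.1, but it is announced in the text and used in the proof.

Relations between CQ1 and CQ2 are studied in [15]. Higher-order constraints with smooth data are treated in [16]. A criterion for the existence of a meaningful maximum principle is the subject of [17]; we have not had access to that text and make no comparison with it.

## 3. A REACHABILITY-TYPE CONSTRAINT QUALIFICATION

An *initial arc* is a process on an interval $[0,\tau]$, $0<\tau<1$, that starts at $x_0$ and satisfies the dynamics, the control constraint and the state constraint. A unit vector $d$ is a *reachable direction* if there are initial arcs $x_j$ on $[0,\tau_j]$, with $x_j(\tau_j)\ne\bar x(\tau_j)$, such that

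$$\tau_j\to0,\qquad\max_{[0,\tau_j]}|x_j-\bar x|\to0,\qquad\frac{x_j(\tau_j)-\bar x(\tau_j)}{|x_j(\tau_j)-\bar x(\tau_j)|}\to d .$$

A *contact time* is a time $t>0$ at which $h(t,\bar x(t))=0$. In this section $\sigma(v):=\zeta\cdot v$. Our main condition is the first one below. The other two are sufficient conditions for it that involve only velocities.

**CQ$_R$** (reachability): $\sigma(d)<0$ for some reachable direction $d$.

**CQ$_W$** (weak integral condition): There is $\delta>0$ with the following property. For arbitrarily small $\tau>0$ there is a control $\hat u$, with $k(\cdot,\hat u(\cdot))$ and $\Delta(\cdot,\hat u(\cdot))$ integrable on $[0,\tau]$, such that $w(t):=\int_0^t\Delta(s,\hat u(s))\,ds$ is not identically zero on $[0,\tau]$ and

$$\sigma(w(t))\le-\delta\max_{s\le t}|w(s)|\quad\text{for all }t\in[0,\tau].$$

**CQ$_A$** (angle condition): There is $\delta>0$ such that, for every $\epsilon>0$, the set

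$$\{t\in(0,\epsilon):\ \sigma(\Delta(t,u))<-\delta|\Delta(t,u)|\text{ for some }u\in\Omega(t)\}$$

has positive measure.

Proposition 4.2 shows that CQ$_A$ $\Rightarrow$ CQ$_W$ $\Rightarrow$ CQ$_R$. None of these conditions prescribes a rate. Condition CQ$_R$ is related in spirit to the inward pointing solutions of a linearized system used in [18] to prove normality, but it involves true trajectories and restricts only the direction of their final displacement.

For one smooth constraint, CQ$_A$ already covers the conditions of Section 2. Indeed, suppose that $\Delta(\cdot,\hat u(\cdot))$ is bounded by $K$ near $0$ and that

$$\liminf_{t\downarrow0}\ \frac1t\int_0^t\zeta\cdot\Delta(s,\hat u(s))\,ds<-c<0 .$$

Then $\zeta\cdot\Delta<-c\le-(c/K)|\Delta|$ on a subset of positive measure of every $(0,\epsilon)$, which gives CQ$_A$. The displayed inequality follows from CQ1 and from CQ$_I$. It also follows from CQ2 if there are contact times $t_j\downarrow0$, because then $h_t(0,x_0)t_j+\zeta\cdot(\bar x(t_j)-x_0)=o(t_j)$.

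Condition CQ$_R$ can hold even when $\zeta\cdot\Delta$ vanishes identically.

**Example 3.1.** Let $r\ge2$, $x=(\xi,\eta)\in\mathbb R^r\times\mathbb R^{n-r}$, $h=\xi_1$, and

$$\dot\xi_1=\xi_2,\ \dots,\ \dot\xi_{r-1}=\xi_r,\qquad\dot\xi_r=u\in[-1,1],\qquad\dot\eta=\varphi(t,\xi_1,\xi_2,\eta),$$

where $\varphi$ is measurable in $t$ and uniformly Lipschitz in the other variables. Here $\zeta\cdot\Delta\equiv0$, so CQ1, CQ$_I$, CQ$_W$ and CQ$_A$ fail. We show that CQ$_R$ holds for every admissible process whose contact times accumulate at $0$. For such processes $\xi_2(0)=0$, so CQ2 fails too.

On no interval $(0,\tau)$ can $\bar u$ be a.e. equal to $1$, or a.e. equal to $-1$, since $\bar\xi_1$ would then be a nonzero polynomial there. Hence $(0,\tau)$ contains compact sets $E_1<\dots<E_r$ of positive measure such that $\bar u$ is bounded away from $-1$ on $E_i$ for odd $i$, and away from $1$ for even $i$.

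Add $v=\sum c_i\mathbf 1_{E_i}$ to $\bar u$, and let $z$ be the resulting change in $\xi$. Choose $(c_i)\ne0$ so that $z_2(\tau)=\dots=z_r(\tau)=0$. Each of $z_2,\dots,z_r$ vanishes at both ends of $[0,\tau]$, so each differentiation adds a change of sign. But $v$ has at most $r-1$ changes of sign. Therefore the $c_i$ alternate strictly and $z_2$ keeps its sign.

Scale the $c_i$ so that $c_1<0$, $|\bar u+v|\le1$, and the trajectory stays within $\tau$ of $\bar x$. Then $z_2\le0$ and $z_1\le0$, so we have an initial arc. Moreover $a:=-z_1(\tau)=\int_0^\tau|z_2|\,dt>0$. By Gronwall's inequality, the change in $\eta(\tau)$ is at most a fixed multiple of $a$. The displacement is $(-a,0,\dots,0,O(a))$, and letting $\tau\to0$ gives CQ$_R$.

The exact admissibility of initial arcs is essential. In Example 2.1, take $u=1$ on $[0,\ell]$, $u=-1$ on $[\tau-\ell,\tau]$, and $u=0$ in between. The displacement $(-\ell(\tau-\ell),0)$ points straight inward, and the constraint violation $\ell^2/2$ is negligible in comparison as $\ell/\tau\to0$. Nevertheless all multipliers are degenerate.

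**Theorem 3.2.** *Let $(\bar x,\bar u)$ be a local minimizer for $(P)$, with smooth data satisfying H1–H6. Suppose that one of CQ$_R$, CQ$_W$, CQ$_A$ holds, or that the contact times do not accumulate at $0$. Then there is a multiplier satisfying (2)–(6).*

This is a special case of the results of the next section.

## 4. THE NONSMOOTH CASE AND A CONVERSE

We now drop the smoothness assumptions. Let $N_C$ be the limiting normal cone and $\partial$ the limiting subdifferential, as in [19]. The hybrid subdifferential is

$$\partial_x^>h(t,x)=\operatorname{co}\{\lim\xi_i:\ (t_i,x_i)\to(t,x),\ h(t_i,x_i)>0,\ \xi_i\in\operatorname{co}\partial_xh(t_i,x_i)\};$$

see [19, 20]. It has a closed graph, lies in $K_h\mathbb B$, and is empty where $h<0$. A multiplier now includes a Borel function $\gamma$. It satisfies (1), (4), (5) and

$$-\dot p(t)\in\operatorname{co}\partial_x\big(q(t)\cdot f(t,\bar x(t),\bar u(t))\big)\quad\text{a.e.},\tag{7}$$

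$$-q(1)\in\lambda\partial g(\bar x(1))+N_C(\bar x(1)),\tag{8}$$

$$\gamma(t)\in\partial_x^>h(t,\bar x(t))\quad\mu\text{-a.e.}\tag{9}$$

We use the maximum principle [19, Thm. 9.3.1] in the following form. Consider a problem on $[a,b]$ satisfying H1, H2, H4 and H6, with a Lipschitz cost $G(x(a),x(b))$ and a closed endpoint constraint $(x(a),x(b))\in\Sigma$. At a local minimizer, conditions (1), (4), (5), (7) and (9) hold on $[a,b]$, together with $(p(a),-q(b))\in\lambda\partial G+N_\Sigma$.

Put $Z:=\partial_x^>h(0,x_0)$. If $Z$ is empty, then $\mu(\{0\})=0$ for every multiplier, and degeneracy cannot occur. We therefore assume $Z\neq\emptyset$ and define

$$\sigma(v):=\max_{\zeta\in Z}\zeta\cdot v .$$

This function is sublinear and $K_h$-Lipschitz. Conditions CQ$_R$, CQ$_W$ and CQ$_A$ are now understood with this $\sigma$. In CQ$_I$ the inequality is required for all $\zeta\in Z$, which is implied by the nonsmooth condition of [14].

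**Theorem 4.1.** *Let $(\bar x,\bar u)$ be a local minimizer for $(P)$, and assume H1–H6.*

*(i) For every reachable direction $d$ there is a multiplier with*

$$p(0)\cdot d\le0.\tag{10}$$

*(ii) If $\sigma(d)<0$, this multiplier satisfies*

$$|\sigma(d)|\,\mu(\{0\})\le\|q\|_{L^\infty}\tag{11}$$

*and is nondegenerate.*

*(iii) If the contact times do not accumulate at $0$, there is a nondegenerate multiplier with $\mu(\{0\})=0$.*

Part (iii) is essentially known (compare [10]) and is included to complete the alternative. Parts (ii) and (iii) together show that every local minimizer in Example 3.1 has a nondegenerate multiplier, for any Lipschitz cost and any closed target.

**Proposition 4.2.** *Assume H1, H2, H4 and H6. Each of CQ$_A$ and CQ$_I$ implies CQ$_W$, and CQ$_W$ implies CQ$_R$.*

**Corollary 4.3.** *Under H1–H6, a local minimizer that satisfies CQ$_A$, CQ$_I$ or CQ$_W$ has a nondegenerate multiplier. No convexity of the velocity sets is required.*

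At a corner, the integral condition can hold although no individual velocity variation points inward.

**Example 4.4.** Let $h=\max\{x_1,x_2\}$, $x_0=0$, $\bar u=0$ and

$$\dot x=u\,t^\alpha a(t),\qquad u\in\{0,1\},\quad\alpha\ge0,$$

where $a$ equals $(-2,1)$ and $(1,-2)$ alternately on the intervals $(\frac1{i+1},\frac1i]$. Then $\sigma(v)=\max\{v_1,v_2\}$ and $\sigma(\Delta)\ge0$, so CQ1 and CQ$_A$ fail. For $\hat u=1$, the alternating series estimate gives

$$w(t)=-\frac{t^{\alpha+1}}{2(\alpha+1)}(1,1)+O(t^{\alpha+2}),$$

so CQ$_W$ holds. The theorem of [14] does not apply for any $\alpha$, because the velocity sets are not convex. For $\alpha>0$, CQ$_I$ itself fails.

At corners, some results of the CQ2 family exploit the regularity of the dynamics in time [5, 7]. They are complementary to Theorem 4.1, and we do not claim to contain them.

We turn to the converse. An *extension* of the control system is a problem

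$$
(Q)\quad\begin{cases}
\text{Minimize } & \int_0^1\big[L(t,f(t,x,u))+M(t,v)\big]\,dt\\
\text{subject to } & \dot x=f(t,x,u)+b(t)v,\quad(u,v)\in\Omega(t)\times V,\\
& x(0)=x_0,\quad h(t,x(t))\le0 .
\end{cases}
$$

Here:

- $V\subset\mathbb B$ is compact and contains $0$, and $b:[0,1]\to[0,1]$ is measurable.
- $L$ is measurable in $t$ and Lipschitz in its second argument, uniformly in $t$, and $L(\cdot,\dot{\bar x}(\cdot))$ is integrable.
- $M$ is bounded, measurable in $t$ and continuous in $v$, and $M(t,0)=0$.

We regard $(Q)$ as an instance of $(P)$ by appending the accumulated cost to the state. Call $(\bar x,\bar u)$ *robustly nondegenerate* if $(\bar x,\bar u,0)$ has a nondegenerate multiplier in every extension in which it is a local minimizer.

**Theorem 4.5.** *Let $(\bar x,\bar u)$ be admissible and assume H1, H2, H4 and H6. Suppose that $k(t,u)\le k_0(t)$ on an initial interval, with $k_0$ integrable.*

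*(a) Let $h$ and $h_x$ be continuous, with $h_x(t,\bar x(t))\ne0$ whenever $h(t,\bar x(t))=0$. Then $(\bar x,\bar u)$ is robustly nondegenerate if and only if CQ$_A$ holds or the contact times do not accumulate at $0$.*

*(b) Let $h=\max\{h_1,\dots,h_l\}$, where the $h_i$ and $\nabla_xh_i$ are continuous and $0\notin\operatorname{co}\{\nabla_xh_i(0,x_0)\}_i$. Suppose that all the $h_i$ vanish at $(t_j,\bar x(t_j))$ for some sequence $t_j\downarrow0$. Suppose also that (4)–(7) and (9) have no solution with $\lambda=0$ and $q(1)=0$. Then $(\bar x,\bar u)$ is robustly nondegenerate if and only if the following form of CQ$_R$ holds:*

**CQ$_R^+$**: *There are $\delta>0$ and initial arcs $x_j$ on $[0,\tau_j]$, $\tau_j\to0$, such that*

$$0<\ell_j:=\|\dot x_j-\dot{\bar x}\|_{L^1(0,\tau_j)}\to0,\qquad\sigma\big(x_j(\tau_j)-\bar x(\tau_j)\big)\le-\delta\ell_j .$$

The last hypothesis in (b) excludes multipliers that would satisfy (6) whatever the cost. Theorem 4.5 does not conflict with Example 3.1, since a running cost that depends on the velocity can destroy CQ$_R$.

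## 5. PROOF OF THE MAIN THEOREM

As in [11, 14], we impose the state constraint only after a small time $\tau$ and then let $\tau\to0$. The difference is that we need no family of admissible variations on $[0,\tau]$. We move the state at time $\tau$ along the segment joining $\bar x(\tau)$ to the endpoint of a single initial arc, although the intermediate points may be unreachable. Ekeland's principle [21] selects a point of this segment, much as in proofs of nonsmooth mean value inequalities [22].

Reduce $\delta'$ so that $\delta'\le1$ and $\bar x$ is optimal in the tube $|x-\bar x(t)|\le\delta'$. Compose $f(t,\cdot,u)$ with the projection onto $\bar x(t)+\delta'\mathbb B$, and $g$ with the projection onto $\bar x(1)+\delta'\mathbb B$. This affects neither the processes in the tube nor the multipliers. The Lipschitz conditions become global, and

$$|f(t,x,u)|\le m(t,u):=1+k(t,u)+|f(t,\bar x(t),u)| .$$

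Let $\mathcal U_\tau$ be the set of controls $u$ on $[\tau,1]$ for which $m(\cdot,u(\cdot))$ is integrable. It contains $\bar u$. Define

$$\chi(t,u,u')=\big(m(t,u)+m(t,u')\big)\mathbf 1_{\{u\ne u'\}},\qquad D(u,u')=\int_\tau^1\chi(t,u(t),u'(t))\,dt .$$

**Lemma 5.1.** *$(\mathcal U_\tau,D)$ is a complete metric space. Each $u\in\mathcal U_\tau$ and each initial value determine a unique trajectory on $[\tau,1]$. Two such processes satisfy*

$$\|x-x'\|_{L^\infty}\le\big(|x(\tau)-x'(\tau)|+D(u,u')\big)\exp\int_\tau^1k(t,u(t))\,dt$$

*and $\|k(\cdot,u)-k(\cdot,u')\|_{L^1}\le D(u,u')$.*

**Lemma 5.2.** *Let $\tau_j\to0$ and $\epsilon_j\to0$. Let $(x_j,u_j)$ be processes on $[\tau_j,1]$ that satisfy the state and terminal constraints, with $\|x_j-\bar x\|_{L^\infty}\to0$ and $D(u_j,\bar u)\to0$. Suppose that $(\lambda_j,p_j,\mu_j,\gamma_j)$ satisfies (7)–(9) along $(x_j,u_j)$ on $[\tau_j,1]$, that*

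$$\lambda_j+\|p_j\|_{L^\infty}+\mu_j([\tau_j,1])=1,$$

*and that, for a.e. $t$ and all $u\in\Omega(t)$,*

$$q_j(t)\cdot\big[f(t,x_j(t),u)-f(t,x_j(t),u_j(t))\big]\le\epsilon_j\,\chi(t,u,u_j(t)).\tag{12}$$

*Then $(\bar x,\bar u)$ has a multiplier such that, along a subsequence, $p_j(\tau_j)\to p(0)$ and $\mu_j\to\mu$ weakly\*.*

**Lemma 5.3.** *For each $\delta>0$ there is $r_0>0$ with the following property. If $t\le r_0$, $x,x'\in x_0+r_0\mathbb B$, $h(t,x)\le0$ and $\sigma(x'-x)\le-\delta|x'-x|$, then $h(t,x')\le0$.*

**Proof of Theorem 4.1.** Take initial arcs that define $d$. Fix one with large index, defined on $[0,\tau]$. Let $e$ be its final displacement from $\bar x(\tau)$, and put $r=|e|\in(0,1)$.

*Step 1: selection of a point on the segment.* Let $X$ be the set of pairs $(s,u)\in[0,1]\times\mathcal U_\tau$ whose trajectory, started from $x(\tau)=\bar x(\tau)+se$, satisfies

$$h(t,x(t))\le0\ \text{ on }[\tau,1],\qquad x(1)\in C,\qquad g(x(1))+r^2s\le g(\bar x(1)).$$

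This set contains $(0,\bar u)$. By Lemma 5.1 it is complete for the metric $\frac12|s-s'|+r^{-1/2}D(u,u')$. Ekeland's principle, applied to the function $-s$ from the point $(0,\bar u)$, gives $(s^*,u^*)\in X$ such that

$$-s^*+\tfrac12s^*+r^{-1/2}D(u^*,\bar u)\le0,\tag{13}$$

$$-s^*\le-s+\tfrac12|s-s^*|+r^{-1/2}D(u,u^*)\quad\text{for all }(s,u)\in X.\tag{14}$$

By (13) and Lemma 5.1, the corresponding trajectory $x^*$ satisfies

$$D(u^*,\bar u)\le\sqrt r,\qquad\|x^*-\bar x\|_{L^\infty}\le(r+\sqrt r)\exp\int_0^1k(t,\bar u(t))\,dt.\tag{15}$$

For a large index, both the initial arc and $x^*$ lie in the tube. If $s^*=1$, their concatenation would be admissible for $(P)$, with cost at most $g(\bar x(1))-r^2$. This contradicts optimality, so $s^*<1$.

*Step 2: an auxiliary problem.* Let $E=\{(x,z):x\in C,\ g(x)\le z\}$. Consider, on $[\tau,1]$, the problem

$$
\begin{cases}
\text{Minimize } & \dfrac{z(\tau)-g(\bar x(1))}{2r^2}+r^{-1/2}y(1)\\[2mm]
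\text{subject to } & \dot x=f(t,x,u),\quad\dot z=0,\quad\dot y=\chi(t,u,u^*(t)),\quad u\in\Omega(t),\\
& (x,z,y)(\tau)\in\{(\bar x(\tau)+se,\ g(\bar x(1))-r^2s,\ 0):\ s^*\le s\le1\},\\
& (x(1),z(1))\in E,\quad h(t,x(t))\le0 .
\end{cases}
$$

Its admissible processes correspond to the pairs $(s,u)\in X$ with $s\ge s^*$, and their cost is $-s/2+r^{-1/2}D(u,u^*)$. By (14), $(s^*,u^*)$ gives a minimizer.

Apply the maximum principle. Denote the cost multiplier by $\lambda_0$, the costate by $(p,p_z,p_y)$ and the measure by $\mu$. The components $p_z$ and $p_y$ are constant, and $p_y=-\lambda_0r^{-1/2}$. Hence (7), (9) and (12) hold along $(x^*,u^*)$, with error $\epsilon=\lambda_0r^{-1/2}$ in (12).

We have $E=\operatorname{epi}g\cap(C\times\mathbb R)$. Since $g$ is Lipschitz, its epigraph has no nonzero horizontal normals. The intersection rule [23, Thm. 6.42] therefore gives

$$N_E(x,z)\subset\{(\eta,-\lambda):\ \lambda\ge0,\ \eta\in\lambda\partial g(x)+N_C(x)\}.$$

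Thus $\lambda:=p_z\ge0$, and (8) holds at $x^*(1)$.

At the left endpoint, $(p(\tau),\,p_z-\lambda_0/(2r^2))$ is normal to the initial segment at $s=s^*$. Since $s^*<1$, its scalar product with $(e,-r^2)$ is nonpositive. That is,

$$p(\tau)\cdot e+\tfrac12\lambda_0\le r^2\lambda.\tag{16}$$

*Step 3: normalization and limit.* If $(\lambda,p,\mu)$ were zero, (16) would give $\lambda_0=0$ and then $p_y=0$, contrary to nontriviality. We may thus scale so that $\lambda+\|p\|_{L^\infty}+\mu([\tau,1])=1$. Then (16) yields

$$\lambda_0\le2(r+r^2)\le4r,\qquad\epsilon\le4\sqrt r,\qquad p(\tau)\cdot\frac e{|e|}\le r .$$

Along the sequence of initial arcs, $\tau\to0$, $r\to0$ and $e/|e|\to d$. In view of (15), Lemma 5.2 gives a multiplier for $(\bar x,\bar u)$ that satisfies (10). This proves (i).

*Step 4: nondegeneracy.* Let $\sigma(d)<0$. If $\mu(\{0\})>0$, then $\gamma(0)\in Z$, and

$$q(0+)\cdot d=p(0)\cdot d+\mu(\{0\})\,\gamma(0)\cdot d\le\sigma(d)\,\mu(\{0\}).$$

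This gives (11), which is trivial if $\mu(\{0\})=0$. If (6) failed, (11) would force $\mu=0$. Then $p=q=0$ and $\lambda=0$, contradicting (1). This proves (ii).

For (iii), suppose that $(0,\epsilon)$ contains no contact time, and take $\tau_j\downarrow0$. The restriction of $(\bar x,\bar u)$ to $[\tau_j,1]$ is a local minimizer for the problem with initial state $\bar x(\tau_j)$. Its normalized multipliers give no mass to $[0,\epsilon)$. This set is open in $[0,1]$, so the multiplier provided by Lemma 5.2 gives it no mass either. Condition (6) follows from (1) as before. ∎

**Proof of Proposition 4.2.**

*CQ$_A$ implies CQ$_W$.* Fix $\tau>0$. For large $N$, the measurable set

$$\{(t,u):\ t<\tau,\ u\in\Omega(t),\ m(t,u)\le N,\ \sigma(\Delta(t,u))<-\delta|\Delta(t,u)|\}$$

projects onto a set of times of positive measure. Let $\hat u$ be a measurable selection on that projection (Aumann's theorem), and put $\hat u=\bar u$ elsewhere. The integrability requirements hold. By sublinearity,

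$$\sigma(w(t))\le-\delta\int_0^t|\Delta(s,\hat u(s))|\,ds\le-\delta\max_{s\le t}|w(s)| .$$

Also $\sigma(w(\tau))<0$, so $w(\tau)\ne0$.

*CQ$_I$ implies CQ$_W$.* Since $k$ is bounded near $0$, replacing $x_0$ by $\bar x(s)$ changes the integral in CQ$_I$ by $o(t)$. For small $t$ we thus have $\sigma(w(t))\le-\delta t/2$ and $|w(t)|\le Kt$ for some $K$. This gives CQ$_W$.

*CQ$_W$ implies CQ$_R$.* We use a chattering control whose accuracy increases towards the start of the variation. A similar device appears in the infinite-time relaxation theorem [24].

Fix $\eta\in(0,1/3]$ with $6K_h\eta\le\delta$, and let $r_0$ be given by Lemma 5.3 for $\delta/4$. Take $\tau\le r_0$ and $\hat u$ as in CQ$_W$, with $\tau$ so small that

$$\int_0^\tau k(t,\bar u(t))\,dt\le\eta/2,\qquad|\bar x-x_0|\le r_0/2\ \text{ on }[0,\tau].$$

Write $\hat\Delta(t)=\Delta(t,\hat u(t))$, $\hat k(t)=k(t,\hat u(t))$ and $W(t)=\max_{s\le t}|w(s)|$. Let $t_0<\tau$ be the last zero of $W$. Choose $\theta\in(0,1)$ such that

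$$\theta\int_0^\tau\hat k\,dt\le\eta/2,\qquad2\theta W(\tau)\le\min\{\tau,\ r_0/2,\ \delta'\}.$$

The function $W$ has a positive lower bound on each compact subset of $(t_0,\tau]$. Hence there are points $\tau=a_0>a_1>\cdots$ tending to $t_0$ such that the intervals $I_i=(a_{i+1},a_i]$ satisfy $\int_{I_i}|\hat\Delta|\le\theta\eta W(a_{i+1})$. Lyapunov's convexity theorem gives sets $A_i\subset I_i$ with

$$\int_{A_i}(\hat\Delta,\hat k)\,dt=\theta\int_{I_i}(\hat\Delta,\hat k)\,dt .$$

Let $A=\bigcup_i A_i$. In the following difference, only the interval containing $t$ contributes, so

$$\Big|\int_{A\cap[0,t]}\hat\Delta\,ds-\theta w(t)\Big|\le\theta\eta W(t)\quad\text{for all }t\in[0,\tau].\tag{17}$$

Put $u=\hat u$ on $A$ and $u=\bar u$ elsewhere. Then $\int_0^\tau k(t,u(t))\,dt\le\eta$. Let $x$ be the trajectory from $x_0$, and let $z=x-\bar x$. We have

$$z(t)=\int_{A\cap[0,t]}\hat\Delta\,ds+\int_0^t\big[f(s,x,u)-f(s,\bar x,u)\big]\,ds .$$

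By (17), $\max_{s\le t}|z(s)|\le\theta\frac{1+\eta}{1-\eta}W(t)\le2\theta W(t)$. It follows that $|z(t)-\theta w(t)|\le3\theta\eta W(t)$, and hence

$$\sigma(z(t))\le-\theta(\delta-3K_h\eta)W(t)\le-\tfrac12\theta\delta W(t)\le-\tfrac14\delta|z(t)| .$$

By Lemma 5.3, $x$ is an initial arc. Moreover $|z|\le\tau$ on $[0,\tau]$, and $z(\tau)\ne0$ because $\sigma(z(\tau))<0$. Letting $\tau\to0$ along a subsequence gives a reachable direction with $\sigma(d)\le-\delta/4$. ∎

## 6. PROOF OF THE CONVERSE

We prove Theorem 4.5, keeping the modification of $f$ made in Section 5.

*Sufficiency.* Every extension satisfies H1–H6. Let $K_L$ be the Lipschitz constant of $L$, and take $v=0$. The cost coordinate of a velocity variation is at most $K_L|\Delta|$ in absolute value. The cost coordinate of the displacement along an arc in CQ$_R^+$ is at most $K_L\ell_j$. The constraint does not involve this coordinate. Thus CQ$_A$ passes to the extension, and CQ$_R^+$ gives CQ$_R$ there. The contact times are unchanged. Theorem 4.1 and Proposition 4.2 now apply.

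*Necessity.* Suppose that the stated condition fails. We construct an extension that rewards outward motion near $t=0$ at an unbounded rate.

In case (a), let $t_j\downarrow0$ be contact times, $\zeta=h_x(0,x_0)$, $\nu=\zeta/|\zeta|$ and $V=\mathbb B$. In case (b), use the given times $t_j$. Since $Z\subset\operatorname{co}\{\nabla_xh_i(0,x_0)\}_i$, there is a unit vector $\nu$ with $c:=\min_{\zeta\in Z}\zeta\cdot\nu>0$. Put $V=[0,1]\nu$. In both cases let $\kappa_j=\int_0^{t_j}k_0\,dt$.

For any $b$, and any admissible process $(x,u,v)$ of the extended system that lies in the tube, define

$$z=x-\bar x,\qquad S=\int_0^1\big(|f(t,x,u)-\dot{\bar x}|+b|v|\big)\,dt,\qquad R_j=\int_0^{t_j}b\,\nu\cdot v\,dt .$$

Note that $|z|\le S$. We claim that, for large $j$,

$$R_j\le\eta_jS,\tag{18}$$

where $\eta_j\to0$. Neither $\eta_j$ nor the threshold for $j$ depends on $b$ or on the process.

If $S\ge\sqrt{t_j}$, then $R_j\le t_j\le\sqrt{t_j}\,S$. Assume therefore that $S<\sqrt{t_j}$. At time $t_j$ every constraint is active for $\bar x$ and satisfied by $x$. The mean value theorem gives

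$$\sigma(z(t_j))\le\omega_jS.\tag{19}$$

Here $\omega_j\to0$ is the largest deviation of the constraint gradients on $\{t_j\}\times(\bar x(t_j)+\sqrt{t_j}\,\mathbb B)$ from their values at $(0,x_0)$.

*Proof of (18) in case (a).* Since CQ$_A$ fails, there are $\delta_j\to0$ such that $\zeta\cdot\Delta(t,u)\ge-\delta_j|\Delta(t,u)|$ for all $u\in\Omega(t)$ and a.e. $t<t_j$. Write

$$\dot z=\Delta(t,u)+\big[f(t,x,u)-f(t,\bar x,u)\big]+bv .$$

On $[0,t_j]$, the bracket has $L^1$ norm at most $\kappa_jS$, and $\Delta(t,u)$ has $L^1$ norm at most $(1+\kappa_j)S$. Take the scalar product with $\zeta$, integrate, and use (19):

$$|\zeta|R_j\le\big(\omega_j+\delta_j(1+\kappa_j)+|\zeta|\kappa_j\big)S .$$

*Proof of (18) in case (b).* Let $x'$ be the trajectory on $[0,t_j]$ with the same control $u$ and with $v=0$. Put $B(t)=\int_0^tb|v|\,ds$, so that $B(t_j)=R_j$. Once $\kappa_j\le1/2$, we have

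$$|x(t)-x'(t)|\le2B(t),\qquad|x(t)-x'(t)-B(t)\nu|\le2\kappa_jB(t).$$

For large $j$ this gives

$$\sigma(x'(t)-x(t))\le-\tfrac c2B(t)\le-\tfrac c4|x'(t)-x(t)| .$$

Both trajectories are within $3\sqrt{t_j}$ of $\bar x$, so Lemma 5.3 shows that $x'$ is an initial arc. Furthermore,

$$\|\dot x'-\dot{\bar x}\|_{L^1(0,t_j)}\le\int_0^{t_j}|f(t,x,u)-\dot{\bar x}|\,dt+2\kappa_jB(t_j)\le S<\sqrt{t_j}.$$

Since CQ$_R^+$ fails, there are $\delta_j\to0$, independent of the arc, such that $\sigma(x'(t_j)-\bar x(t_j))\ge-\delta_jS$. By sublinearity and (19),

$$-\delta_jS\le\sigma(z(t_j))+\sigma\big(x'(t_j)-x(t_j)\big)\le\omega_jS-\tfrac c2R_j .$$

This proves (18).

*The extension.* Pass to a subsequence along which (18) holds and $\sum_j\eta_j\le1$. For $t>0$, let $N(t)$ be the number of indices $j$ with $t_j>t$. Then $N(t)\to\infty$ as $t\downarrow0$. Define

$$b=\frac1{1+N},\qquad L(t,y)=|y-\dot{\bar x}(t)|,\qquad M(t,v)=b(t)\big(|v|-N(t)\,\nu\cdot v\big).$$

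These data meet the requirements on an extension. By (18), an admissible process in the tube has cost $S-\sum_jR_j\ge0$. The process $(\bar x,\bar u,0)$ has cost $0$, so it is a local minimizer.

Consider any multiplier for it. The costate of the cost coordinate is the constant $-\lambda$, and $q(1)=0$. The maximum condition with $u=\bar u(t)$ gives

$$q(t)\cdot v\le\lambda\big(|v|-N(t)\,\nu\cdot v\big)\quad\text{for all }v\in V,\text{ a.e. }t.\tag{20}$$

Taking $v=\nu$ yields $\lambda(N(t)-1)\le\|q\|_{L^\infty}$ a.e., so $\lambda=0$. The multiplier therefore satisfies (4), (5), (7) and (9) for the original system, with $q(1)=0$. In case (b), it is degenerate by hypothesis.

In case (a), (20) with $V=\mathbb B$ gives $q=0$ a.e. By (7), $p$ is constant. Since $q$ is left continuous on $(0,1)$ and $q(1)=0$, it vanishes on $(0,1]$. Thus the vector measure $\gamma\,d\mu$ vanishes on $(0,1]$. As $\gamma(t)=h_x(t,\bar x(t))\ne0$ $\mu$-a.e., we obtain $\mu((0,1])=0$. The multiplier is degenerate in this case too. ∎

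## References

[1] L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, E. F. Mishchenko, *The Mathematical Theory of Optimal Processes*, Wiley, New York, 1962.

[2] A. Ya. Dubovitskii, A. A. Milyutin, Extremum problems under constraints, Dokl. Akad. Nauk SSSR 149 (1963) 759–762.

[3] R. B. Vinter, G. Pappas, A maximum principle for nonsmooth optimal-control problems with state constraints, J. Math. Anal. Appl. 89 (1982) 212–232.

[4] A. Arutyunov, D. Karamzin, A survey on regularity conditions for state-constrained optimal control problems and the non-degenerate maximum principle, J. Optim. Theory Appl. 184 (2020) 697–723.

[5] A. V. Arutyunov, S. M. Aseev, Investigation of the degeneracy phenomenon of the maximum principle for optimal control problems with state constraints, SIAM J. Control Optim. 35 (1997) 930–952.

[6] F. Rampazzo, R. Vinter, Degenerate optimal control problems with state constraints, SIAM J. Control Optim. 39 (2000) 989–1007.

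[7] M. Palladino, R. B. Vinter, Regularity of the Hamiltonian along optimal trajectories, arXiv:1912.11863.

[8] D. Karamzin, F. L. Pereira, On a few questions regarding the study of state-constrained problems in optimal control, J. Optim. Theory Appl. 180 (2019) 235–255.

[9] P. Bettiol, R. B. Vinter, Non-degenerate necessary conditions for non-convex differential inclusions, J. Math. Anal. Appl.

[10] M. M. A. Ferreira, R. B. Vinter, When is the maximum principle for state constrained problems nondegenerate?, J. Math. Anal. Appl. 187 (1994) 438–467.

[11] M. M. A. Ferreira, F. A. C. C. Fontes, R. B. Vinter, Nondegenerate necessary conditions for nonconvex optimal control problems with state constraints, J. Math. Anal. Appl. 233 (1999) 116–129.

[12] F. A. C. C. Fontes, H. Frankowska, Normality and nondegeneracy for optimal control problems with state constraints, J. Optim. Theory Appl. 166 (2015) 115–136.

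[13] G. Fusco, M. Motta, Nondegenerate abnormality, controllability, and gap phenomena in optimal control with state constraints, arXiv:2102.01467.

[14] S. O. Lopes, F. A. C. C. Fontes, M. d. R. de Pinho, An integral-type constraint qualification to guarantee nondegeneracy of the maximum principle for optimal control problems with state constraints, Systems Control Lett. 62 (2013) 686–692.

[15] S. O. Lopes, F. A. C. C. Fontes, M. d. R. de Pinho, On constraint qualifications for nondegenerate necessary conditions of optimality applied to optimal control problems, Discrete Contin. Dyn. Syst. 29 (2011) 559–575.

[16] D. Karamzin, F. L. Pereira, On higher-order state constraints, SIAM J. Control Optim. 61 (2023).

[17] A. Ya. Dubovitskii, V. A. Dubovitskii, A criterion for the existence of a meaningful maximum principle in a problem with phase constraints, Differ. Equ. 31 (1995) 1595–1602.

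[18] H. Frankowska, D. Tonon, Inward pointing trajectories, normality of the maximum principle and the non occurrence of the Lavrentieff phenomenon in optimal control under state constraints, J. Convex Anal. 20 (2013) 1147–1180.

[19] R. Vinter, *Optimal Control*, Birkhäuser, Boston, 2000.

[20] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[21] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974) 324–353.

[22] F. H. Clarke, Yu. S. Ledyaev, Mean value inequalities, Proc. Amer. Math. Soc. 122 (1994) 1075–1083.

[23] R. T. Rockafellar, R. J-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[24] B. Ingalls, E. D. Sontag, Y. Wang, An infinite-time relaxation theorem for differential inclusions, Proc. Amer. Math. Soc. 131 (2003) 487–499.

## Appendix A. Proofs of the Lemmas

**Proof of Lemma 5.1.** The function $\chi(t,\cdot,\cdot)$ is a metric, so $D$ is a metric on controls identified almost everywhere. From a Cauchy sequence, extract a subsequence with $\sum_iD(u_i,u_{i+1})<\infty$. Since $m\ge1$, the sequence $u_i(t)$ is eventually constant for a.e. $t$. Its limit $u$ is a control, and Fatou's lemma gives $D(u_i,u)\le\sum_{j\ge i}D(u_j,u_{j+1})$. Thus $u\in\mathcal U_\tau$ and $u_i\to u$.

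Existence and uniqueness of trajectories follow from the integrable bound and the integrable Lipschitz constant. The first estimate follows from Gronwall's inequality and

$$|f(t,x,u)-f(t,x',u')|\le k(t,u)|x-x'|+\chi(t,u,u').$$

The second follows from $|k(t,u)-k(t,u')|\le\chi(t,u,u')$. ∎

**Proof of Lemma 5.2.** On $[0,\tau_j)$, put $p_j=p_j(\tau_j)$, $\mu_j=0$ and $u_j=\bar u$. Pass to a subsequence with $\sum_jD(u_j,\bar u)<\infty$. Then, for a.e. $t$, we have $u_j(t)=\bar u(t)$ for all large $j$.

The normalization gives $|q_j|\le1+K_h$, so $|\dot p_j|\le(1+K_h)k(\cdot,u_j)$. By Lemma 5.1, the right-hand side converges in $L^1$. Along a further subsequence, therefore:

- $p_j\to p$ uniformly and $\dot p_j\to\dot p$ weakly in $L^1$;
- $\lambda_j\to\lambda$;
- $\mu_j\to\mu$ weakly\*.

The normalization is preserved in the limit, so (1) holds.

The graphs of the maps $t\mapsto\partial_x^>h(t,x_j(t))$ are closed and uniformly bounded. Their upper limit lies in the graph of $t\mapsto\partial_x^>h(t,\bar x(t))$, which is closed and has convex sections. Under these conditions, [19, Prop. 9.2.1] gives a further subsequence along which $\gamma_j\,d\mu_j\to\gamma\,d\mu$ weakly\*, with $\gamma$ satisfying (9). Condition (4) follows, because $\partial_x^>h$ is empty where $h<0$ and the set in (4) is closed. Since $|\gamma_j|\le K_h$, we have $q_j(t)\to q(t)$ at $t=1$ and at each $t\in(0,1)$ that is not an atom of $\mu$.

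Condition (8) follows from the closed graphs of $N_C$ and $\partial g$ and the boundedness of $\partial g$. To obtain (5), fix $t$ outside a null set, fix $u\in\Omega(t)$, and pass to the limit in (12). The error is eventually $\epsilon_j\chi(t,u,\bar u(t))$, which tends to zero.

Finally, the Clarke subdifferential is upper semicontinuous. Hence, for a.e. $t$, the distance from $-\dot p_j(t)$ to the compact convex set in (7) tends to zero. By Mazur's lemma, suitable convex combinations of tails of $(\dot p_j)$ converge to $\dot p$ almost everywhere. This gives (7). ∎

**Proof of Lemma 5.3.** We use the mean value argument of [14, Lemma 5.2]. By compactness and the definition of $Z$, there is $r_0>0$ such that

$$\operatorname{co}\partial_xh(t,y)\subset Z+\tfrac\delta2\mathbb B\quad\text{whenever }t\le r_0,\ |y-x_0|\le r_0,\ h(t,y)>0 .$$

Suppose that $h(t,x')>0$. Let $y$ be the last point of the segment from $x$ to $x'$ at which $h(t,y)\le0$. Then $h(t,y)=0$, and $h(t,\cdot)>0$ on $(y,x']$. Lebourg's mean value theorem [20] gives $\xi\in Z+\frac\delta2\mathbb B$ such that

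$$h(t,x')=\xi\cdot(x'-y)\le\sigma(x'-y)+\tfrac\delta2|x'-y|\le-\tfrac\delta2|x'-y|<0 .$$

This is a contradiction. ∎
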